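# Learning Exponentially Rare Risks from Polynomially Many Episodes: Tight Sample Complexity Bounds in Mixing MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known lower bounds suggest that a reinforcement learner must observe a rare event before it can guard against it. The entropic risk costs $e^{|\beta|H}$ episodes, and CVaR at level $\alpha$ costs $1/\alpha$. We show that both barriers fall in MDPs that forget their state at rate $1/T$. After one reward-free exploration phase, every positive utility with a $b$-Lipschitz logarithm can be optimized to within a *factor* $e^\eta$, however rare the trajectories that dominate its expectation. For $\theta=bT<1$, the minimax number of episodes is
$$\tilde\Theta\Big(S^2AT\,(bH/\eta)^{\max\{2,\;1/(1-\theta)\}}\Big).$$
For $\theta\ge1$, the full exponential cost returns. As a consequence, CVaR at level $e^{-aH}$ can be optimized to accuracy $xH$ with $\exp\big((a-x/T)_+H+o(H)\big)$ episodes, and this exponent is exact.

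## 1. Introduction

Risk-sensitive reinforcement learning (RL) is meant for events that are too important to ignore and too rare to appear in the data. Its current theory gives little hope in that regime. Essakine and Vernade (2026) show that identifying a good policy under the entropic risk takes a number of episodes exponential in $|\beta|G_{\max}$, where $G_{\max}$ is the largest possible return. For CVaR at level $\alpha$, the minimax bounds are vacuous until $1/\alpha$ episodes have been played (Wang et al., 2023; Chen, 2026).

Essakine and Vernade trace their exponential factor to the $\chi^2$-divergence between the law of a trajectory and its exponential tilt. They leave two directions open: finding structure that makes the problem tractable, and carrying entropic methods over to VaR and CVaR.

We address both. The known hard instances use absorbing states, so one transition decides the whole episode. Many systems instead recover from shocks. Recovery does not make $G_{\max}$ or the $\chi^2$-divergence small: even for independent coin-flip rewards, the divergence is exponential in $H$. It does force an extreme return to be built from many short, moderately unlikely pieces, which can be learned separately.

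Our contributions are as follows.

- We give an algorithm that optimizes all log-Lipschitz utilities, for all rewards, to relative accuracy (Theorem 4 and Corollary 5). It uses only ordinary episodes. Its sample complexity is optimal up to logarithms in the numbers of states and actions, the mixing time, the horizon and the accuracy (Theorem 1).
- We show that the entropic risk has three regimes in $\theta=|\beta|T$. The cost grows as $(H/\varepsilon)^2$ for $\theta\le1/2$, as $(H/\varepsilon)^{1/(1-\theta)}$ for $1/2<\theta<1$, and exponentially in $H$ for $\theta\ge1$ (Theorem 2).
- We show that after $K$ episodes the minimax error for CVaR at an extreme level $\alpha$ is essentially $T\log\frac1{K\alpha}$, including the leading constant (Theorems 3 and 11). The result extends to mixtures of CVaRs.

## 2. Risk-Sensitive Reinforcement Learning in Mixing MDPs

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$ and unknown kernels $p_1,\dots,p_H$. A reward function takes deterministic values $r_h(s,a)\in[0,1]$, and the return is $R=\sum_{h=1}^H r_h(s_h,a_h)$. Policies may be randomized and history-dependent.

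**Risk criteria.** The entropic value and the CVaR (Rockafellar and Uryasev, 2000) of a policy are
$$V_\beta^\pi=\tfrac1\beta\log\mathbb E^\pi e^{\beta R},\qquad \mathrm{CVaR}^\pi_\alpha=\max_{t\in\mathbb R}\big\{t-\tfrac1\alpha\mathbb E^\pi(t-R)_+\big\}.$$
The maximum is attained in $[0,H]$. A *spectral risk* is a finite convex combination $\mathrm{SR}^\pi=\sum_i\lambda_i\mathrm{CVaR}^\pi_{\alpha_i}$.

A positive function is *$b$-regular* if its logarithm is $b$-Lipschitz. Mixtures, maxima, minima and positive multiples of $b$-regular functions are $b$-regular. Let $\Phi_b$ be the convex set of functions $\phi\ge0$ on $[0,H]$ such that $1+\phi$ is $b$-regular. We extend them by constants outside $[0,H]$.

**Mixing.** For $u\le v$, let $(\mathcal P_{u,v}f)(s)=\max_\pi\mathbb E^\pi[f(s_v)\mid s_u=s]$. Write $\mathrm{sp}(f)=\max f-\min f$.

**Definition (mixing).** Let $1\le T\le H$ and $C_0\ge1$. The MDP is *$(T,C_0)$-mixing* if, for all $f$ and all $u\le v$,
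$$\mathrm{sp}(\mathcal P_{u,v}f)\le C_0e^{-(v-u)/T}\,\mathrm{sp}(f).\tag{1}$$

This condition involves neither rewards nor risk. It follows from the usual assumption that every deterministic Markov policy forgets its starting state at this rate in total variation (cf. Even-Dar et al., 2009), because one such policy attains $\mathcal P_{u,v}f$ at all states. It also covers deterministic systems that can be steered to any state in a fixed number of steps. Our lower bounds use the simplest case, which has $C_0=1$: at each step, some state receives mass at least $1-e^{-1/T}$ from every state-action pair.

**Definition (PAC algorithm).** An algorithm knows $T$ and $C_0$ and plays $K$ episodes in the forward model. It is *$(\varepsilon,\delta)$-PAC* if it then returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. A *reward-free* algorithm receives the reward only after the $K$ episodes. It must succeed for all rewards on one event of probability at least $1-\delta$.

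**Notation.** We write
$$\theta=bT,\qquad \Gamma=\max\Big\{2,\frac1{1-\theta}\Big\}\quad\text{for }\theta<1,$$
with $b=|\beta|$ for the entropic risk. Fix any $\theta_0<1$. The positive constants $c,C,C_1,C_2$ depend only on $\theta_0$ and $C_0$. The values of $c$ and $C$ may change between occurrences.

**Prior bounds.** Regret bounds for the entropic risk begin with Fei et al. (2020, 2021). For small $\varepsilon$ and large $|\beta|G_{\max}$, Essakine and Vernade (2026) obtain the tight rate $SAH\,e^{|\beta|G_{\max}}/(\beta\varepsilon)^2$. Bahrami et al. (2026) obtain the analogous exponent for discounted problems with a generative model. For CVaR with normalized returns, Wang et al. (2023) and Chen (2026) identify the leading regret term $\sqrt{SAK/\alpha}$. None of these bounds improves under mixing. Risk-neutral reward-free learning was introduced by Jin et al. (2020), and Ménard et al. (2021) solve it with $\tilde O(S^2AH^3/\varepsilon^2)$ episodes.

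**Related ideas.** It is classical that ergodicity and a small risk parameter keep entropic relative values bounded (Di Masi and Stettner, 2000). Lemma 7 is a version of this fact for general utilities. In off-policy evaluation for POMDPs, Hu and Wager (2023) find a minimax exponent governed by the product of a mixing time and an overlap parameter. Lemma 9 uses a look-back trade-off similar to theirs. Two successive critical points also occur for sums of random exponentials (Ben Arous et al., 2005).

## 3. Lower bounds

All three bounds hold over $(T,1)$-mixing MDPs with $S,A\ge2$, and the first two hold for both signs of $\beta$. They are proved in Appendix C.

**Theorem 1.** *Let $0<\theta=|\beta|T\le\theta_0$ and $\delta\le c$. Suppose that $C\log(2AT)\le S\le A^T$ and $C\le H/\varepsilon\le e^{H/(CT)}$. Every reward-free $(\varepsilon,\delta)$-PAC algorithm for $V_\beta$ needs*
$$K\ge c\,S^2AT\left(\frac{H/\varepsilon}{\log(H/\varepsilon)}\right)^{\Gamma}.$$
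*If the reward is known in advance, the bound holds with $S$ in place of $S^2$.*

*Sketch of proof.* We place a hard bandit problem behind a run of $k$ steps that are favoured by the tilt. The run is completed with probability $e^{-k/T}$, but its weight in the objective is $e^{-(1-\theta)k/T}$. We repeat this construction along the horizon. Taking $k=0$ gives the exponent $2$. Taking the longest run that still affects the value gives the exponent $1/(1-\theta)$.

**Theorem 2.** *Let $|\beta|T\ge1$, $H\ge3$ and $\varepsilon<\frac1{6(H+|\beta|)}$. Every $(\varepsilon,\delta)$-PAC algorithm for $V_\beta$ needs $K\ge(1-2\delta)e^{|\beta|(H-2)}$, even when the reward is known.*

Thus from $\theta=1$ onward, mixing does not improve the exponential rate of Essakine and Vernade at all.

**Theorem 3.** *For every spectral risk and every algorithm with budget $K\ge1$, there is an MDP with known rewards on which, with probability at least $1/4$,*
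$$\sup_\pi\mathrm{SR}^\pi-\mathrm{SR}^{\hat\pi}\ge\sum_i\lambda_i\min\Big\{H-1,\;T\log_+\frac1{8K\alpha_i}\Big\}.$$

## 4. Algorithm and Matching Upper Bound

Let $K\ge2$, and set
$$L=\log(8C_0SAHK/\delta),\qquad m=\lceil T\rceil,\qquad k_0=m\lceil L\rceil.$$
Write $d^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ for the squared Hellinger distance. Given visit counts $n_h(s,a)$ and empirical kernels $\hat p_h$, define
$$\mathcal B_h(s,a)=\Big\{q:\ d^2\big(q,\hat p_h(\cdot|s,a)\big)\le\frac{2SL}{n_h(s,a)}\Big\},\qquad e_h(s,a)=\min\Big\{1,\frac{4SL}{n_h(s,a)}\Big\}.$$
For an unvisited pair, $\hat p_h$ is uniform, $\mathcal B_h$ is the whole simplex, and $e_h=1$.

**Exploration.** Each episode is cut into *windows*. In odd episodes, windows start at steps $1,\,1+2k_0,\,1+4k_0,\dots$. In even episodes, they start at steps $1,\,1+k_0,\,1+3k_0,\dots$. In a window $[h_0,h_1)$, the algorithm uses the data from earlier episodes and acts greedily for the recursion
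$$G_{h_1}=0,\qquad G_h(s)=\max_a\big\{e_h(s,a)+(1-e_h(s,a))\,\hat p_hG_{h+1}(s,a)\big\}.\tag{2}$$
Bonuses of order $1/n$ are due to Ménard et al. (2021). Restarting the recursion in each window lets one episode explore all parts of the horizon.

**Planning.** The planner receives a reward, a number $b\in(0,\theta_0/T]$ and a utility $\phi\in\Phi_b$. As in Bäuerle and Rieder (2014), it tracks the accumulated reward. We use the centred version
$$y_1=H/2,\qquad y_{h+1}=y_h+\bar r_h(s_h,a_h),\qquad \bar r_h=r_h-\tfrac12,$$
so that $y_{H+1}=R$ and $|y_{h+1}-y_h|\le\frac12$. Set
$$j_0=\Big\lceil\frac{T\log(2C_0)}{1-\theta}\Big\rceil,\qquad \rho=2e^{bj_0}-1\le1+C\theta.$$
To maximize $\mathbb E\phi(R)$, start from $Z_{H+1}(s,y)=1+\phi(y)$ and compute
$$
\begin{aligned}
U_h(s,y)&=\max_a\ \max_{q\in\mathcal B_h(s,a)}\ \sum_{s'}q(s')\,Z_{h+1}\big(s',y+\bar r_h(s,a)\big),\\
Z_h(s,y)&=\min\Big\{U_h(s,y),\ \rho\min_{s'}U_h(s',y)\Big\}.
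\end{aligned}\tag{3}
$$
To minimize, exchange every $\max$ and $\min$ in (3), and replace $\rho$ by $1/\rho$. The planner returns $\hat V=Z_1(s_1,y_1)-1$ and the policy $\hat\pi$ that is greedy for $U$, with ties broken by a fixed rule.

The second line of (3) is a multiplicative form of the span truncation of Fruit et al. (2018). If rewards lie on a grid of mesh $1/M$, then $y_h$ takes at most $MH+1$ values. Each inner optimization is a convex program.

**Theorem 4 (sample complexity).** *Let the MDP be $(T,C_0)$-mixing. With probability at least $1-\delta$, the following holds simultaneously for all rewards, all $b\in(0,\theta_0/T]$, all $\phi\in\Phi_b$ and all $\eta>0$ such that*
$$K\ge N(b,\eta):=C\,S^2AT\,L^{3+\Gamma}\,(1+bH/\eta)^\Gamma.$$
*Let $\nu=N(b,\eta)/(\theta K)$. When maximizing,*
$$\max_\pi\mathbb E^\pi\phi(R)\le\hat V\qquad\text{and}\qquad\hat V+\nu\le e^\eta\big(\mathbb E^{\hat\pi}\phi(R)+\nu\big).$$
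*When minimizing,*
$$\hat V\le\min_\pi\mathbb E^\pi\phi(R)\qquad\text{and}\qquad\mathbb E^{\hat\pi}\phi(R)+\nu\le e^\eta(\hat V+\nu).$$

**Corollary 5.** *On the same event, if $K\ge N(b,\eta)$, the planner maximizes or minimizes $\mathbb E^\pi\psi(R)$ to within a factor $e^\eta$ for every $b$-regular $\psi$. In particular, for $|\beta|T\le\theta_0$, reward-free entropic policy identification takes*
$$\tilde O\big(S^2AT\,(1+H/\varepsilon)^\Gamma\big)$$
*episodes.*

*Proof.* For large $t$, the function $\phi=t\psi-1$ lies in $\Phi_b$. Recursion (3) is positively homogeneous, so $\hat\pi$ does not depend on $t$. Divide the conclusions of Theorem 4 by $t$ and let $t\to\infty$. For the entropic risk, take $\psi(x)=e^{\beta x}$ and $\eta=|\beta|\varepsilon$, maximizing if $\beta>0$ and minimizing if $\beta<0$. ∎

This matches Theorem 1 up to logarithms. At a fixed accuracy per step $\varepsilon/H$, the horizon enters only through $L$. Every MDP is $(H,e)$-mixing, so letting $\beta\to0$ also recovers the risk-neutral rate $S^2AH^3/\varepsilon^2$.

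**Insight on the exponent.** Tilting can multiply the probability of a trajectory by $e^{bH}$. Its effect on the state at one step is much milder. A set of states that no policy reaches with probability above $q$ has tilted weight $O(q^{1-\theta})$.

Now suppress all parameters other than $K$. Pairs with about $n$ samples are reached with probability at most about $n/K$, and each carries an error of about $n^{-1/2}$. They therefore contribute $n^{-1/2}(n/K)^{1-\theta}$. Well-sampled pairs dominate when $\theta<1/2$, and barely visited pairs dominate when $\theta>1/2$.

## 5. Proof of Theorem 4

Cut the horizon into consecutive *blocks* of $m$ steps, the last one possibly shorter. There are at most $2H/T$ blocks. For a block $[u,v)$, use the final counts to define
$$x_u(s)=\max_\pi\mathbb E^\pi\Big[1-\prod_{h=u}^{v-1}\big(1-e_h(s_h,a_h)\big)\ \Big|\ s_u=s\Big]\in[0,1].$$

**Lemma 6 (coverage).** *With probability at least $1-\delta$, every true kernel lies in its set $\mathcal B_h(s,a)$, and every block satisfies*
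$$\max_\pi\mathbb E^\pi x_u(s_u)\le\xi:=C_1S^2ATL^3/K,$$
*where $C_1\ge1$.*

The proof is in Appendix B. The rest of the argument is deterministic on this event.

Let $Z^\star_h(s,y)$ be the true optimal value of $\mathbb E[1+\phi(y_{H+1})]$ given $(s_h,y_h)=(s,y)$. Here "optimal" means maximal or minimal, according to the task.

**Lemma 7 (bounded ratios).** *For all $h,s,s',y$, we have $Z^\star_h(s,y)\le\rho\,Z^\star_h(s',y)$.*

*Proof.* Let $\rho_h$ be the supremum of $Z^\star_h(s,y)/Z^\star_h(s',y)$. If $h+j_0>H+1$, then $\rho_h\le e^{bj_0}\le\rho$.

Otherwise, fix $y$ and put $f=Z^\star_{h+j_0}(\cdot,y)$. Let $\tilde f=\mathcal P_{h,h+j_0}f$ when maximizing, and $\tilde f=-\mathcal P_{h,h+j_0}(-f)$ when minimizing. The function $Z^\star_{h+j_0}$ is $b$-regular in $y$, and $y$ moves by at most $j_0/2$ in $j_0$ steps. Hence
$$e^{-bj_0/2}\tilde f\le Z^\star_h(\cdot,y)\le e^{bj_0/2}\tilde f.$$
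Since $\min\tilde f\ge\min f$, condition (1) gives
$$\rho_h\le e^{bj_0}\big(1+C_0e^{-j_0/T}(\rho_{h+j_0}-1)\big)\le e^{bj_0}+\tfrac12(\rho_{h+j_0}-1).$$
Backward induction yields $\rho_h\le2e^{bj_0}-1$. ∎

**Lemma 8 (optimism).** *Let $g_h(y)=\min_sZ_h(s,y)$. Then $Z_h$ and $g_h$ are $b$-regular in $y$, and*
$$1\le g_h(y)\le Z_h(s,y)\le\rho\,g_h(y),\qquad g_{h+1}(y)\le e^{b/2}g_h(y).$$
*When maximizing, $Z^\star_h\le Z_h\le U_h$. When minimizing, these two inequalities are reversed.*

*Proof.* Every operation in (3) preserves $b$-regularity. The truncation enforces the ratio $\rho$ and does not decrease the minimum over states. Hence $g_h(y)\ge\min_sU_h(s,y)\ge\max\{1,e^{-b/2}g_{h+1}(y)\}$, by backward induction.

When maximizing, suppose that $Z_{h+1}\ge Z^\star_{h+1}$. The true kernel is feasible in (3), so $U_h\ge Z^\star_h$. Lemma 7 then gives $\rho\min_{s'}U_h(s',y)\ge Z^\star_h(s,y)$, so $Z_h\ge Z^\star_h$. The bound $Z_h\le U_h$ holds by definition. Minimization is symmetric. ∎

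This proves the first inequality in each case of Theorem 4. The next lemma controls the weight that the objective gives to rarely reached states.

**Lemma 9 (change of measure).** *Let $g\ge1$ be $b$-regular, let $w$ map states to $[0,1]$, and put $\bar w=\max_\pi\mathbb E^\pi w(s_u)$. For every policy $\pi$ and every integer $k\ge0$,*
$$\mathbb E^\pi[g(y_u)w(s_u)]\le e^{bk}\Big(\bar w+\big(\bar w+C_0e^{-k/T}\big)\,\mathbb E^\pi[g(y_u)-1]\Big).$$

*Proof.* Let $h=\max\{1,u-k\}$ and $Y=e^{bk/2}\big(g(y_h)-e^{bk/2}\big)_+$. Since $|y_u-y_h|\le k/2$,
$$g(y_u)\le e^{bk}+Y,\qquad Y\le e^{bk}\big(g(y_u)-1\big).$$
Given the history up to step $h$, the expectation of $w(s_u)$ is at most $\mathcal P_{h,u}w(s_h)$. If $h=1$, this equals $\bar w$. Otherwise it is at most $\bar w+C_0e^{-k/T}$, by (1) and because $\min_s\mathcal P_{h,u}w(s)\le\bar w$. The variable $Y$ is determined by that history, so
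$$\mathbb E^\pi[g(y_u)w(s_u)]\le e^{bk}\bar w+\big(\bar w+C_0e^{-k/T}\big)\mathbb E^\pi Y.$$
Now insert the upper bound on $Y$. ∎

**The error in one block.** From now on, $\mathbb E$ refers to $\hat\pi$ in the true MDP. Put
$$F_h=Z_h(s_h,y_h)-1\ge0,\qquad f_h=\mathbb EF_h.$$
Then $f_1=\hat V$ and $f_{H+1}=\mathbb E\phi(R)$.

Fix a block $[u,v)$ and condition on the history up to step $u$. Let $P$ be the law of the block under $\hat\pi$ and the true kernels. Let $Q$ be its law under $\hat\pi$ and the kernels that attain the optimum in (3). Iterating the comparison of $Z_h$ with $U_h$ in Lemma 8 gives
$$F_u\le QF_v\ \text{ when maximizing},\qquad F_u\ge QF_v\ \text{ when minimizing}.\tag{4}$$

Write $g=g_u(y_u)$, $x=x_u(s_u)$ and $D=|QF_v-PF_v|$. By Lemma 8, on every path through the block,
$$e^{-bm/2}g_v(y_u)\le1+F_v\le\rho\,e^{bm/2}g_v(y_u),\qquad g_v(y_u)\le e^{bm/2}g.$$
So $F_v$ ranges over an interval of length at most $\omega=(\rho e^{bm}-1)g\le C\theta g$. Since $F_v\ge0$, we have $\mathrm{Var}_P(F_v)\le\min\{\omega^2,\ \omega\,PF_v\}$.

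Lemma 12 in Appendix D gives $d^2(P,Q)\le144x$. Lemma 13 then yields two bounds:
$$D\le C\theta g\sqrt x,\qquad\qquad D\le C\sqrt{\theta g\,x\,PF_v}+C\theta g\,x.\tag{5}$$

Let $\zeta$ be any number satisfying
$$\xi\le\zeta\le1,\qquad \xi\le\theta\zeta\nu.\tag{6}$$
We split $\mathbb ED$ into three parts.

*Case $x>\zeta$.* For $t\in[\zeta,1]$, apply Lemma 9 with $w=\mathbb 1\{x_u>t\}$ and $k=\lceil T\log(t/\zeta)\rceil$. We have $\bar w\le\xi/t$ by Lemma 6, and $e^{bk}\le e\,(t/\zeta)^\theta$. Also $g-1\le F_u$. Using (6),
$$\mathbb E[g\,\mathbb 1\{x>t\}]\le C(\zeta/t)^{1-\theta}(f_u+\nu).$$
Since $1/\Gamma=\min\{\frac12,1-\theta\}$, we have $\sqrt t\,(\zeta/t)^{1-\theta}\le\zeta^{1/\Gamma}$. Sum the first bound in (5) over the ranges $t<x\le2t$ with $t=\zeta,2\zeta,4\zeta,\dots$ below $1$. There are at most $2L$ ranges, because $\zeta\ge1/K$. Their total contribution is at most $C\theta L\zeta^{1/\Gamma}(f_u+\nu)$.

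*Case $x\le\zeta$ and $g\ge2$.* Here $g\le2F_u$. By the first bound in (5), the contribution is at most $C\theta\sqrt\zeta\,f_u$.

*Case $x\le\zeta$ and $g<2$.* Use the second bound in (5), Cauchy–Schwarz and (6). The contribution is at most
$$C\sqrt{\theta\xi f_v}+C\theta\xi\le C\theta\sqrt\zeta\,(f_v+\nu).$$

Adding the three parts, for some $C_2\ge1$ that does not depend on $\zeta$ or $\nu$,
$$\mathbb ED\le\kappa\big[(f_u+\nu)+(f_v+\nu)\big],\qquad\kappa=C_2\,\theta L\,\zeta^{1/\Gamma}.\tag{7}$$

**Combining the blocks.** Choose
$$\zeta=\big(6C_2L(1+bH/\eta)\big)^{-\Gamma}.$$
If the constant in $N(b,\eta)$ is large enough, then $\xi/\zeta\le N(b,\eta)/K=\theta\nu\le1$, so (6) holds. With this choice, $\kappa\le1/6$ and $3\kappa\cdot2H/T\le\eta$.

When maximizing, (4) and (7) give
$$f_u+\nu\le\frac{1+\kappa}{1-\kappa}(f_v+\nu)\le e^{3\kappa}(f_v+\nu).$$
When minimizing, they give the same inequality with $u$ and $v$ exchanged. Multiplying over the blocks proves Theorem 4. ∎

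## 6. Tail probabilities and CVaR

Indicators of tail events are not regular, but they become so when blurred at scale $1/b=T/\theta$. The statements in this section hold on the event of Theorem 4.

**Corollary 10.** *Let $K\ge N(b,\eta)$, and let $\mathsf E$ be an independent standard exponential variable. For every threshold $x$, the planner finds a policy with*
$$\mathbb P^{\hat\pi}(R\le x)\le e^\eta\min_\pi\mathbb P^\pi\big(R\le x+\mathsf E/b\big).$$

*Proof.* Apply Corollary 5 to $\psi(z)=\min\{1,e^{-b(z-x)}\}$. This function dominates $\mathbb 1\{z\le x\}$ and equals $\mathbb P(z\le x+\mathsf E/b)$. ∎

The budget does not depend on how small these probabilities are. Suppose, for example, that some policy satisfies $\mathbb P^\pi(R\le x+t)\le\alpha e^{b't}$ for all $t\ge0$, with $b'<b$. Then $\hat\pi$ fails with probability at most $e^\eta\alpha\,b/(b-b')$, even if $\alpha$ is exponentially small in $H$.

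The additive term $\nu$ in Theorem 4 shows how further episodes reduce the blur.

**Theorem 11.** *Let $0<\eta\le1$ and $K\ge N=N(b,\eta)$. For every reward and every spectral risk, the collected data determine a policy with*
$$\sup_\pi\mathrm{SR}^\pi-\mathrm{SR}^{\hat\pi}\le4\eta H+\sum_i\lambda_i\,\frac T\theta\log\Big(1+\frac N{\theta K\alpha_i}\Big).$$

*Proof.* Let $\Delta_i=b^{-1}\log(1+\nu/\alpha_i)$, and define
$$\chi_{i,x}(z)=\exp\big(b\min\{(x-z)_+,\Delta_i\}\big)-1.$$
Then $\chi_{i,x}\in\Phi_b$, and
$$\frac\nu{\alpha_i}\mathbb 1\{z\le x-\Delta_i\}\le\chi_{i,x}(z)\le\frac\nu{\alpha_i}\mathbb 1\{z<x\}.$$
For a vector $t$ with entries in $[0,H]$, set $\phi_t=\sum_i\frac{\lambda_i}H\int_{t_i-H}^{t_i}\chi_{i,x}\,dx$. By convexity, $\phi_t\in\Phi_b$. For $z\in[0,H]$, integration gives
$$\sum_i\frac{\lambda_i}{\alpha_i}(t_i-\Delta_i-z)_+\le\frac H\nu\phi_t(z)\le\sum_i\frac{\lambda_i}{\alpha_i}(t_i-z)_+.\tag{8}$$

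Let $v(t)$ be $H/\nu$ times the value that the planner returns when minimizing $\phi_t$. It is continuous in $t$. Choose $t$ to maximize $\sum_i\lambda_it_i-v(t)$, and let $\hat\pi$ be the corresponding policy. Optimism and the right half of (8) give
$$\sum_i\lambda_it_i-v(t)\ge\sup_\pi\mathrm{SR}^\pi\ge0.$$
In particular, $v(t)\le H$. By Theorem 4,
$$\frac H\nu\mathbb E^{\hat\pi}\phi_t(R)\le v(t)+(e^\eta-1)\big(v(t)+H\big)\le v(t)+4\eta H.$$
Finally, use the threshold $t_i-\Delta_i$ in the definition of each CVaR. The left half of (8) gives
$$\mathrm{SR}^{\hat\pi}\ge\sum_i\lambda_i(t_i-\Delta_i)-v(t)-4\eta H.\qquad∎$$

Take $\eta=1/(4H)$, so that $N$ is polynomial in $S,A,H$ and $L$. Below the trivial error $H-1$, Theorems 3 and 11 then differ by a polynomial factor in $K$ and by the factor $1/\theta$, which can be taken arbitrarily close to one. This determines the exponential rate.

**Corollary (exact CVaR exponent).** *Fix $S,A\ge2$, $T$, $C_0$, $\delta<1/4$, $a>0$ and $x\in(0,1)$. Let $K_H$ be the smallest budget of an $(xH,\delta)$-PAC algorithm for CVaR at level $e^{-aH}$ over $(T,C_0)$-mixing MDPs. Then*
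$$\lim_{H\to\infty}\frac1H\log K_H=\Big(a-\frac xT\Big)_+.$$
*If $x>aT$, then $K_H$ is at most polynomial in $H$.*

*Proof.* For large $H$, Theorem 3 forces $K_H\ge\frac18e^{(a-x/T)H}$.

Conversely, fix $\theta<1$ and $u>(a-\theta x/T)_+$, and take $K=\lceil e^{uH}\rceil$. The error in Theorem 11 is at most $\frac T\theta(a-u)_+H+O(\log H)$, which is below $xH$ for large $H$. Letting $u$ decrease to its lower limit and then $\theta\uparrow1$ proves the limit.

If $x>aT$, choose $\theta\in(aT/x,1)$. Then any $K\ge N$ suffices for large $H$. ∎

## 7. Discussion and Conclusions

Whether risk sensitivity has an exponential statistical price depends on two scales: the scale $1/b$ on which the objective changes by a constant factor, and the time $T$ over which the system remembers its state. When $1/b>T$, ordinary episodes suffice to control events that will never be observed. When $1/b\le T$, the worst case is exponential again. For CVaR, each $T$ units of accuracy given up save a factor $e$ in episodes, to leading order.

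Three limitations remain.

- For a single reward known in advance, our upper and lower bounds differ by a factor $S$. They match in the reward-free problem.
- The algorithm needs valid values of $T$ and $C_0$. Some prior knowledge is unavoidable, because the trap used to prove Theorem 3 typically leaves no trace in the data.
- Our constants diverge as $\theta\uparrow1$, so we do not describe the critical window.

## References

- A. Bahrami, O. Mortensen and M. S. Talebi (2026). Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931.
- N. Bäuerle and U. Rieder (2014). More risk-sensitive Markov decision processes. *Mathematics of Operations Research*.
- G. Ben Arous, L. Bogachev and S. Molchanov (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*.
- Y. Chen (2026). Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960.
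- T. Cover and J. Thomas (2006). *Elements of Information Theory*. Wiley.
- G. Di Masi and Ł. Stettner (2000). Infinite horizon risk sensitive control of discrete time Markov processes with small risk. *Systems & Control Letters*.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- A. Essakine and C. Vernade (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.
- E. Even-Dar, S. Kakade and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie (2020). Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *NeurIPS*.
- Y. Fei, Z. Yang, Y. Chen and Z. Wang (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
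- R. Fruit, M. Pirotta, A. Lazaric and R. Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.
- Y. Hu and S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.
- J. Jacod and A. Shiryaev (2003). *Limit Theorems for Stochastic Processes*. Springer.
- T. S. Jayram (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk*.
- K. Wang, N. Kallus and W. Sun (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.

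## Appendix A. Concentration events

**Kernels.** Draw in advance an i.i.d. sequence of next states for each $(h,s,a)$. The empirical law $\hat p_n$ of the first $n$ draws satisfies
$$\mathbb P\big(\mathrm{KL}(\hat p_n\|p)>x\big)\le(n+1)^Se^{-nx}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Use $d^2\le\mathrm{KL}$ and a union bound over triples and $n\le K$. With probability at least $1-\delta/2$, every true kernel lies in its set $\mathcal B_h(s,a)$ at all times. The triangle inequality and the bound $d^2\le2$ then give
$$d^2\big(q,p_h(\cdot|s,a)\big)\le2e_h(s,a)\qquad\text{for all }q\in\mathcal B_h(s,a).\tag{9}$$

**Visits.** Fix one of the two partitions and one of its windows. For each episode $t$ that uses this partition, let $X^t=1-\prod_h(1-e^t_h(s^t_h,a^t_h))$, where the product runs over the window. Let $\bar X^t$ be its conditional mean given everything observed when the window starts.

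Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t(\bar X^t/2-X^t)$ is a supermartingale. There are at most $2H$ windows in total. So with probability at least $1-\delta/2$, all of them satisfy
$$\sum_t\bar X^t\le2\sum_tX^t+2L.\tag{10}$$

## Appendix B. Analysis of the exploration phase

*Proof of Lemma 6.* Work on the two events of Appendix A and fix a block $[u,v)$. Since $m$ divides $k_0$, the block lies in a window $[h_0,h_1)$ with either $h_0=1$ or $u-h_0\ge k_0$. The corresponding partition is used in at least $K/3$ episodes.

Consider one such episode $t$, and let $s^t$ be its state at step $h_0$. View $X^t$ as a function of the path through the window. Recursion (2) maximizes its expectation under the empirical kernels. By (9), Lemma 12 applies in both directions between the empirical and true kernels. Hence
$$\max_\pi\mathbb E^\pi[X^t\mid s_{h_0}=s^t]\le290\,G^t_{h_0}(s^t)\le290^2\,\bar X^t.$$
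The left side is at least $\mathcal P_{h_0,u}x_u(s^t)$, because the window contains the block and the values $e_h$ only decrease over time.

The window contains at most $2k_0SA$ triples. Therefore
$$\sum_tX^t\le2k_0SA\Big(1+\sum_{n=1}^{K}\frac{4SL}n\Big)\le CS^2ATL^3.$$
By (10), some $s^t$ satisfies $\mathcal P_{h_0,u}x_u(s^t)\le CS^2ATL^3/K$.

If $h_0=1$, this is the claim. Otherwise, (1) extends the bound to every state at step $h_0$, at an additional cost of $C_0e^{-k_0/T}\le1/K$. The claim follows. ∎

## Appendix C. Proofs of the lower bounds

Let $\gamma=e^{-1/T}$. For the entropic risk, we specify *charges* $c_h(s)\in[0,1]$. We set $r=c$ if $\beta>0$, and $r=1-c$ if $\beta<0$. The task is then to maximize $\mathbb E\exp(b\sum_hc_h)$ if $\beta>0$, and to minimize it if $\beta<0$. The loss in $V_\beta$ equals $1/b$ times the absolute log-ratio of this expectation to its optimum.

### C.1. Proof of Theorem 1

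**Construction.** Let $n=\lfloor S/4\rfloor$, $k\ge0$ and $\Delta\in(0,\frac12]$. We use a sink, $n$ navigation states, one of which is the root, and $2n$ payoff states $(i,\pm)$. The horizon holds $J=\lfloor H/(k+3m+1)\rfloor$ consecutive *segments*. Any remaining steps are uncharged and lead to the sink. Each segment has five phases.

1. In one step, every state moves to the root.
2. For $k$ steps, the root leads to itself and has charge $1$.
3. In $m$ steps, a deterministic tree lets the agent reach any of the $n$ navigation states. This is possible because $n\le A^m$, and states can be reused at different steps.
4. For $m$ steps, action $1$ waits and any other action pulls an *arm*, indexed by the step, state and action. There are $M=n(A-1)m$ arms. Arm $a$ leads to $(i,\pm)$ with probability $(1\pm\Delta\sigma_{a,i})/(2n)$. Action $1$ at the last of these steps pulls a reference arm, which has $\sigma=0$. Payoff states lead to themselves.
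5. For $m$ steps, $(i,\pm)$ leads to itself and has charge $(1\pm w_i)/2$, where $w\in\{-1,0,1\}^n$.

All other charges are zero. In phases 2–5, each move is replaced with probability $1-\gamma$ by a jump to the sink, which is absorbing until the segment ends. The MDP is therefore $(T,1)$-mixing. Each segment has its own $\sigma$ and $w$. Phases 3 and 4 adapt constructions of Domingues et al. (2021) and Jin et al. (2020).

Let $z(a)$ be the expectation of $e^{b\cdot(\text{charge of the segment})}$ when the agent aims for arm $a$. Let $\tau\le m$ be the time spent in a payoff state during phase 5, given that the phase starts in one. Then
$$z(a)=z(\mathrm{ref})+\gamma^{k+2m}e^{bk}\,\big(\mathbb Ee^{b\tau}-1\big)\,\frac{\Delta\langle\sigma_a,w\rangle}{2n}.$$
Since $T\le m\le2T$, we have $c\theta\le\mathbb Ee^{b\tau}-1\le C\theta$. Bounding the time spent at the root in phase 2 by a geometric variable gives
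$$1\le z(a)\le e^{bm}\,\frac{e^b(1-\gamma)}{1-\gamma e^b}\le\frac{e^3}{1-\theta}.$$
Put $\ell=\theta\Delta\,e^{-(1-\theta)k/T}\le1$. It follows that, for any two arms,
$$c\,\ell\,\frac{|\langle\sigma_a-\sigma_{a'},w\rangle|}n\le\Big|\log\frac{z(a)}{z(a')}\Big|\le C\ell.\tag{11}$$
We call $\langle\sigma_a,w\rangle$ the *score* of arm $a$. The expected number of pulls in a segment over $K$ episodes is at most $K\gamma^k$.

**Hard segments.** Draw the parameters $\sigma$ independently across segments, from one of the two priors below. The likelihood factorizes, so segments remain independent given the data, in which we include the algorithm's random seed. In each segment, draw an independent copy $\sigma'$ from the posterior.

The vector $w$ will depend only on the data and the unordered pair $\{\sigma,\sigma'\}$. Call a segment *hard* if every arm, including the reference arm, misses the optimal score by at least $n/16$ under at least one of $\sigma$ and $\sigma'$. We claim that each segment is hard with probability at least $1/32$ whenever
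$$K\gamma^k\Delta^2\le\begin{cases}Mn/16&\text{in the reward-free problem},\\ M/16&\text{when the reward is known}.\end{cases}\tag{12}$$

*Reward-free problem.* Let all $\sigma_{a,i}$ be independent uniform signs. They remain independent under the posterior. Their posterior means $\mu_{a,i}$ are martingales. A pull changes at most one of them, from $\mu$ to $(\mu\pm\Delta)/(1\pm\Delta\mu)$, which is a change of at most $2\Delta$. Hence
$$\mathbb E\sum_{a,i}\mu_{a,i}^2\le4\Delta^2K\gamma^k\le Mn/4.$$
Let $a^\circ$ be the non-reference arm minimizing $\sum_i\mu_{a,i}^2$. With probability at least $1/2$, this minimum is at most $n/2$.

In that case, the number $\mathsf d$ of coordinates where $\sigma_{a^\circ}$ and $\sigma'_{a^\circ}$ differ has conditional mean $\frac12\sum_i(1-\mu_{a^\circ,i}^2)\ge n/4$. Since $\mathsf d\le n$, we have $\mathsf d\ge n/8$ with conditional probability at least $1/8$.

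Set $w=\pm(\sigma_{a^\circ}-\sigma'_{a^\circ})/2$, with the sign chosen to make the first nonzero coordinate positive. Arm $a^\circ$ has score $\mathsf d$ in one version and $-\mathsf d$ in the other.

Given the data and the support of $w$, the nonzero coordinates of $(\sigma_{a^\circ}-\sigma'_{a^\circ})/2$ are independent uniform signs, independent of the other arms. By Hoeffding's inequality, all other scores in both versions lie in $[-\mathsf d/2,\mathsf d/2]$, except with probability $4Me^{-\mathsf d/8}$. For $\mathsf d\ge n/8$, this probability is at most $1/2$, because $S\ge C\log(2AT)$. When all three events occur, the segment is hard.

*Known reward.* Take $w=(1,\dots,1)$. One uniformly chosen arm has $\sigma_a=\mathrm{sign}(\beta)\,w$, and all others have $\sigma_a=0$. Compare with the model in which this segment has no special arm. Each pull of the special arm contributes at most $-\frac12\log(1-\Delta^2)\le\Delta^2$ to the divergence from that model. By the chain rule and the inequalities of Pinsker and Jensen, any guess of the special arm succeeds with probability at most
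$$\frac1M+\sqrt{\frac{K\gamma^k\Delta^2}{2M}}\le\frac34.$$
The copy $\sigma'$ is such a guess. So $\sigma'\ne\sigma$ with probability at least $1/4$, and then the segment is hard. This proves the claim.

**From hard segments to loss.** By the claim, with probability at least $1/64$ there are at least $J/64$ hard segments. Condition on the data and on all unordered pairs. This fixes the reward and the output policy. The true versions of the segments are now chosen by independent fair coins.

Include the policy's random seed in its history. The arm $a_j$ that it aims for in segment $j$ is then determined when that segment starts. Let $\widetilde{\mathbb E}$ denote expectation under the law with density
$$\prod_j\frac{e^{b\cdot(\text{charge of segment }j)}}{z_j(a_j)}.$$
The policy's objective equals $\widetilde{\mathbb E}\prod_jz_j(a_j)$, and the optimum is $\prod_jz_j^\star$, where $z_j^\star$ is the optimal value of $z_j$.

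Put $Y=\sum_j|\log(z_j(a_j)/z_j^\star)|$. The absolute log-ratio $\mathcal L$ to the optimum is $-\log\widetilde{\mathbb E}e^{-Y}$ if $\beta>0$, and $\log\widetilde{\mathbb E}e^{Y}$ if $\beta<0$. In both cases, Jensen's inequality and (11) give
$$-\log\widetilde{\mathbb E}e^{-Y}\le\mathcal L\le CJ\ell.$$

Each factor of the density has conditional mean one. So under the tilted law, the coin of segment $j$ is still independent of the earlier coins and of $a_1,\dots,a_j$. By (11), each hard segment multiplies the average of $\widetilde{\mathbb E}e^{-Y}$ over the coins by at most $(1+e^{-c\ell})/2$. Jensen's inequality shows that $\mathcal L$ has mean at least $cJ\ell$.

Since also $\mathcal L\le CJ\ell$, we have $\mathcal L\ge cJ\ell$ with probability at least $c$. Thus, if (12) holds and $J\ge1$, the loss in $V_\beta$ is at least
$$c\,H\,\frac T{k+T}\,\Delta\,e^{-(1-\theta)k/T}\tag{13}$$
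with probability at least $c$.

**Parameters.** Let $x=H/\varepsilon$.

- If $\theta\le\frac12$, take $k=0$ and $\Delta=C'/x$, with $C'$ a large constant.
- If $\theta>\frac12$, take $\Delta=\frac12$ and $k=\lfloor\Gamma T\log(c'x/\log x)\rfloor$, with $c'$ a small constant.

The hypotheses ensure that $\Delta\le\frac12$, $k\ge0$ and $J\ge1$. In both cases (13) exceeds $\varepsilon$, so a PAC algorithm must violate (12). Finally,
$$\gamma^{-k}\Delta^{-2}\ge c\,(x/\log x)^\Gamma,\qquad M\ge cSAT,\qquad n\ge cS.\qquad∎$$

### C.2. Proof of Theorem 2

Use an initial state $o$ with charge $0$ and a state $\star$ with charge $1$. Put $k=H-2$ and $p_0=e^{-bk}\gamma^{1-k}$. Since $b\ge1/T$, we have $p_0\le\gamma$.

At step $1$, the process moves to $\star$ with probability $p_0$ and to $o$ otherwise. Afterwards, $o$ is absorbing, and $\star$ is kept with probability $\gamma$ at each step, leading otherwise to $o$. The only exception is step $H-1$, where some actions lead from $\star$ to $o$ with certainty. In the first instance these are all actions except action $1$. In the second instance, only action $1$ does so.

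An episode is in $\star$ at step $H-1$ with probability $e^{-bk}$. The laws of the data in the two instances are therefore within $Ke^{-bk}$ in total variation.

Let $z$ be the probability that a policy, on reaching that point, chooses an action that can keep $\star$. Its objective equals $Z_0+zD$, where
$$D=\gamma(e^b-1)\ge b/e,\qquad Z_0\le1+\sum_{j=1}^k(\gamma e^b)^{j-k}\le H.$$
The optimal $z$ is $0$ or $1$. A policy at distance at least $1/2$ from it loses at least
$$\frac1b\cdot\frac{D}{2(H+D)}\ge\frac1{6(H+b)}$$
in $V_\beta$. The values of $z$ in the two instances sum to one, so no policy is $\varepsilon$-optimal in both. Hence $1-2\delta\le Ke^{-bk}$. ∎

### C.3. Proof of Theorem 3

Use an initial state $o$ with reward $1$ and a trap with reward $0$. In instance $i\in\{1,2\}$, every action other than $i$ enters the trap at step $1$ with probability $1/(4K)\le\gamma$. All other moves from $o$ return to $o$. The trap is kept with probability $\gamma$ at each step and otherwise leads to $o$. The optimal return is $H$ with certainty.

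In each instance, the law of the data is within $1/4$ in total variation of its law when the trap cannot be entered. Under that law, there is an $i$ such that, with probability at least $1/2$, the output gives weight at most $1/2$ to action $i$ at step $1$. In instance $i$, this event has probability at least $1/4$. On this event,
$$\mathbb P^{\hat\pi}(R\le H-j)\ge\frac{\gamma^{j-1}}{8K}\qquad\text{for }1\le j\le H-1.$$
Whenever the right side is at least $\alpha$, we have $\mathrm{CVaR}^{\hat\pi}_\alpha\le H-j$. For $\alpha\le1/(8K)$, take
$$j=\min\Big\{H-1,\ 1+\Big\lfloor T\log\frac1{8K\alpha}\Big\rfloor\Big\}.$$
For larger $\alpha$, the claimed loss is zero. Averaging over the levels of the spectral risk completes the proof. ∎

## Appendix D. Technical results

The first lemma is a truncated chain rule. Inequalities of this type are known from the theory of Hellinger processes (Jacod and Shiryaev, 2003) and from Jayram (2009). We give a direct proof.

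**Lemma 12.** *Let $P$ and $Q$ be laws of a sequence of $n$ finite-valued variables. Suppose that, after every history, their conditional laws at step $i$ satisfy $d^2\le2e_i$, where $e_i\in[0,1]$ is determined by that history. Let $X=1-\prod_i(1-e_i)$. Then*
$$d^2(P,Q)\le144\,\mathbb E_PX,\qquad\mathbb E_QX\le290\,\mathbb E_PX.$$

*Proof.* Let $a_i\le e_i$ be half the conditional squared Hellinger distance at step $i$. Let $\Lambda_i$ be the square root of the likelihood ratio $Q/P$ of the first $i$ steps, with $\Lambda_0=1$. Under $P$, the conditional mean of $\Lambda_i$ is $(1-a_i)\Lambda_{i-1}$. Hence
$$D:=\tfrac12d^2(P,Q)=1-\mathbb E_P\Lambda_n=\sum_i\mathbb E_P[\Lambda_{i-1}a_i].$$

Put $\Lambda^*=\max_i\Lambda_i$ and $Y=\min\{1,\sum_ia_i\}\le2X$. Let $\tau$ be the first $i$ with $a_1+\dots+a_i>1$. The event $\{\tau=i\}$ is determined before step $i$.

The terms with $i<\tau$ sum to at most $\Lambda^*Y$. The terms with $i\ge\tau$ have total expectation
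$$\mathbb E_P\big[(\Lambda_{\tau-1}-\Lambda_n)\mathbb 1\{\tau\le n\}\big]\le\mathbb E_P[\Lambda^*Y].$$
Therefore
$$D\le2\,\mathbb E_P[\Lambda^*Y]\le18\,\mathbb E_PY+2\,\mathbb E_P(\Lambda^*-9)_+.$$

For $t>1$, let $E$ be the event that $\Lambda$ reaches at least $t$ along a prefix of positive $P$-probability. Stopping at the first such time gives $Q(E)\ge t^2P(E)$. Hence
$$(t-1)^2P(E)\le\big(\sqrt{Q(E)}-\sqrt{P(E)}\big)^2\le2D.$$
Integrating over $t\ge9$ gives $\mathbb E_P(\Lambda^*-9)_+\le D/4$. So $D\le36\,\mathbb E_PY$, which proves the first claim.

The second claim follows from $Q\le2P+2(\sqrt Q-\sqrt P)^2$ and $0\le X\le1$. ∎

**Lemma 13.** *If $F$ takes values in an interval of length $\omega$, then*
$$|QF-PF|\le2\,d(P,Q)\sqrt{\mathrm{Var}_P(F)}+\omega\,d^2(P,Q).$$

*Proof.* Integrate $F-PF$ against the identity
$$Q-P=2\sqrt P\,(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2.$$
Apply Cauchy–Schwarz to the first term and $|F-PF|\le\omega$ to the second. ∎
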